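\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of the Minimax Rate for the Volatility Function under Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of the processes $\int_0^t\sigma(s)dW_s$ and $\sigma(t)W_t$ is observed at the times $i/n$ with independent errors of variance $\tau^2(i/n)$ and finite fourth moment. Munk and Schmidt-Hieber constructed a cosine series estimator of $\sigma^2$ and proved that its $\MISE$ is $O(n^{-\alpha/(2\alpha+1)})$ over ellipsoids of smoothness $\alpha$. We give a short proof of this theorem, for the same estimator and both models. It rests on one elementary inequality for quadratic forms. The argument needs less smoothness of $\sigma$ than the original one, and no smoothness of $\tau$. The same inequality gives the rate for estimation of $\tau^2$. We also derive the matching lower bound for $\sigma^2$ from a single change of measure.
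\end{abstract}

\section{Introduction}

Suppose that we observe either
\begin{equation}\label{m1}
 Y_i=\int_0^{i/n}\sigma(s)\,dW_s+\tau\Big(\frac in\Big)\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
or
\begin{equation}\label{m2}
 Y_i=\sigma\Big(\frac in\Big)W_{i/n}+\tau\Big(\frac in\Big)\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
Here $W$ is a standard Brownian motion. The errors $\epsilon_i$ are i.i.d.\ and independent of $W$, with $\E\epsilon_i=0$, $\E\epsilon_i^2=1$ and $\E\epsilon_i^4\le\kappa<\infty$. The task is to recover the positive deterministic functions $\sigma^2$ and $\tau^2$. The risk of an estimator $\hat g$ of $g$ is $\MISE(\hat g)=\E\|\hat g-g\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2[0,1]$.

For constant $\sigma$ and Gaussian noise the optimal rate is $n^{-1/4}$ (see \cite{GJ}). The main theorem of Munk and Schmidt-Hieber \cite[Theorem 2]{MS} is the nonparametric counterpart: if $\sigma^2$ has smoothness $\alpha$, an explicit spectral estimator converges at the rate $n^{-\alpha/(4\alpha+2)}$. Their proof splits the increments of the data into four vectors and estimates the resulting traces and Frobenius norms one at a time. It uses aliasing formulas, bounds on Dirichlet kernels, a Sobolev embedding and a separate analysis of the estimator of $\tau^2$.

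Three observations make these steps unnecessary. First, we leave $\tau$ inside the differences of the noise. The variables $\tau(i/n)\epsilon_i$ are independent whatever $\tau$ is, and increments of $\tau$ never appear. Second, we regard the estimator and its bias correction as one spectral filter with signed weights. The mean noise level then cancels, and we do not need to know its limit. Third, the bias of such a filter is a weighted sum of discrete Fourier coefficients of bounded sequences. By Parseval's identity it obeys the same bound as the standard deviation.

\medskip\noindent
{\em Results:} Let $\alpha$ and $\beta$ be the smoothness indices of $\sigma^2$ and $\tau^2$. We prove the main theorem of \cite{MS} and its two companions, with the same numbering and the same estimators. The assumptions compare as follows.
\begin{center}
\begin{tabular}{llll}
 & model & in \cite{MS} & here\\ \hline
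Theorem \ref{thm.tau} (rate for $\tau^2$) & \eqref{m1} & $\alpha>1/2$, $\beta>1$ & $\alpha>0$, $\beta\ge1$\\
 & \eqref{m2} & $\alpha>3/4$, $\beta>1$ & $\alpha>1/2$, $\beta\ge1$\\
Theorem \ref{thm.sigma} (rate for $\sigma^2$) & \eqref{m1} & $\alpha>3/4$, $\beta>5/4$ & $\alpha\ge1/2$, $\tau$ bounded\\
 & \eqref{m2} & $\alpha>3/2$, $\beta>5/4$ & $\alpha\ge1$, $\tau$ bounded\\
Theorem \ref{thm.low} (lower bound) & both & $\alpha=1,2,\dots$ & $\alpha\ge1/2$
\end{tabular}
\end{center}
No lemma of \cite{MS} is used. The upper bounds are proved from first principles. For the lower bound we quote Girsanov's theorem and the textbook reduction to multiple testing.

Section \ref{sec.disc} reviews earlier work, and Section \ref{sec.pre} fixes the notation. The estimators and their rates are stated in Section \ref{sec.est}, and the lower bound is proved in Section \ref{sec.minimax}. Appendix \ref{app.sigma}, which relies only on Sections \ref{sec.pre} and \ref{sec.est}, contains the proof of the main theorem. Appendix \ref{app.tau} treats $\tau^2$.

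\section{Discussion of Models \eqref{m1} and \eqref{m2}}\label{sec.disc}

{\bf Model \eqref{m1}:} This is the basic model for a log-price observed with microstructure noise, and several other approaches to $\sigma^2$ exist. For Gaussian noise of constant variance, Rei\ss\ \cite{R} proves asymptotic equivalence to a Gaussian shift and constructs simple rate-optimal estimators over H\"older classes. Hoffmann, Munk and Schmidt-Hieber \cite{HMS} combine pre-averaging with wavelet thresholding. Their estimator is adaptive and allows random volatility, but they assume moments of all orders and lose logarithmic factors. Pointwise central limit theorems for kernel and Fourier estimators are proved in \cite{FW} and \cite{MMT}. These results concern other estimators and other assumptions, and they do not contain Theorem \ref{thm.sigma}. The thesis \cite{SH} develops the spectral approach for Gaussian Volterra processes.

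\bigskip\noindent
{\bf Model \eqref{m2}:} Here the signal is in general not a martingale. If $\sigma$ is continuously differentiable, then
\begin{equation}\label{parts}
 \sigma(t)W_t=\int_0^t\sigma(s)\,dW_s+\int_0^t\sigma'(s)W_s\,ds,
\end{equation}
so the two models differ by a drift. For both models, lower bounds over H\"older classes are proved in \cite{MSlow} by comparing covariance matrices and estimating their eigenvalues. The lower bound in \cite{MS} relies on that proof.

\bigskip\noindent
{\bf Comparison of the methods:} The estimators, the smoothness classes and the reduction \eqref{mise} to single coefficients are taken from \cite{MS}. That paper also uses the classical variance formula for quadratic forms. It too expresses the bias through Fourier coefficients, which it controls by absolute summability. The discrete sine transform is applied to noisy returns in \cite{CC}, and the summation by parts \eqref{sbp} underlies the spectral statistics of \cite{R,BR}. That the increments of the signal spread their energy almost evenly over the frequencies is exploited in \cite{OSP}. Lemma \ref{lem.key} is a finite-sample form of this fact which requires no regularity. In Section \ref{sec.minimax} we bound an entropy by the energy of a drift, an idea due to F\"ollmer (see \cite{L}). The drift is chosen in the spirit of coupling by change of measure \cite{ATW}.

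\section{Sobolev s-Ellipsoids and Technical Preliminaries}\label{sec.pre}

\begin{defi}[\cite{MS}]
Let $\alpha,Q>0$ and $0<l<u<\infty$. The Sobolev s-ellipsoid $\Theta_s(\alpha,Q)$ consists of the functions on $[0,1]$ with an $L^2$-expansion
\[
 g(x)=\theta_0+2\sum_{k\ge1}\theta_k\cos(k\pi x),\qquad \sum_{k\ge1}k^{2\alpha}\theta_k^2\le Q .
\]
Its subset defined by $l\le g\le u$ is denoted by $\Theta_s^b(\alpha,Q)$.
\end{defi}

For $\alpha>1/2$ the series converges absolutely, and $g$ is understood to be its sum at every point. There is no loss in using the same $l,u$ for $\sigma^2$ and $\tau^2$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and the parameters of the classes. As in \cite{MS}, $[x]$ is the integer part, $\log$ has base $2$, and $n>16$. We write $x_i=i/n$ and $\Delta_ig=g(x_{i+1})-g(x_i)$. The Euclidean norm is $|\cdot|$ and the imaginary unit is $\iota$.

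Put $f_0=1$ and $f_k(x)=\sqrt2\cos(k\pi x/2)$ for $k\ge1$, so that $f_k^2(x)=1+\cos(k\pi x)$. For $g\in\Theta_s^b(\alpha,Q)$ the numbers $g_k=\int_0^1gf_k^2$ satisfy $g_0=\theta_0$ and $g_k-g_0=\theta_k$. Given estimators $\hat g_k$ of $g_k$ and $N\ge1$, let $\hat g(x)=\hat g_0+2\sum_{k=1}^N(\hat g_k-\hat g_0)\cos(k\pi x)$. By orthogonality,
\begin{align}
 \MISE(\hat g)&=\E(\hat g_0-\theta_0)^2+2\sum_{k=1}^N\E(\hat g_k-\hat g_0-\theta_k)^2+2\sum_{k>N}\theta_k^2\notag\\
 &\le(8N+1)\max_{0\le k\le N}\E(\hat g_k-g_k)^2+2QN^{-2\alpha}.\label{mise}
\end{align}
If $\alpha\ge1$, then $g$ is absolutely continuous with $\|g'\|_2^2\le2\pi^2Q$, and hence
\begin{equation}\label{riemann}
 \Big|\frac1n\sum_{i=1}^n(gf_k^2)(x_i)-g_k\Big|\le\frac1n\int_0^1|(gf_k^2)'|\lesssim\frac{k+1}n .
\end{equation}

The frequency index $j$ always runs over $1,\dots,n-1$. Let $\Delta$ be the $(n-1)\times n$ matrix with $(\Delta b)_i=b_{i+1}-b_i$, and let
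\[
 D=\Big(\sqrt{2/n}\,\sin\frac{ij\pi}n\Big)_{j,i=1}^{n-1},\qquad \lambda_j=4\sin^2\frac{j\pi}{2n}.
\]
The discrete sine transform $D$ is symmetric and orthogonal. Its columns are eigenvectors of the tridiagonal matrix $\Delta\Delta^t$, with eigenvalues $\lambda_j$. This and summation by parts give
\begin{equation}\label{sbp}
 (D\Delta)(D\Delta)^t=\diag(\lambda_j),\qquad
 (D\Delta)_{j,i}=-\sqrt{2\lambda_j/n}\,\cos\frac{(i-\frac12)j\pi}n .
\end{equation}
Both estimators are built from the vectors
\[
 \Delta Y^k=\big(f_k(x_i)(Y_{i+1}-Y_i)\big)_{i=1}^{n-1},\qquad Z=D\,\Delta Y^k ,
\]
where the dependence of $Z$ on $k$ is suppressed.

\section{Estimators and Rates of Convergence}\label{sec.est}

\subsection{Estimation of $\tau^2$}

At high frequencies $Z_j$ is dominated by the noise. Accordingly, $t_k=\int_0^1\tau^2f_k^2$ is estimated in \cite{MS} by
\[
 \hat t_k=\sum_jq_jZ_j^2,\qquad q_j=\frac{\mathbf 1\{j\ge[n/\log n]\}}{(n-n/\log n)\lambda_j},
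\]
and $\tau^2$ by $\hat\tau_N^2(x)=\hat t_0+2\sum_{k=1}^N(\hat t_k-\hat t_0)\cos(k\pi x)$.

\begin{thm}[$\MISE$ of $\hat\tau_N^2$]\label{thm.tau}
Let $\alpha>0$ in model \eqref{m1}, or $\alpha>1/2$ in model \eqref{m2}, and let $\beta\ge1$. For $1\le N\le n^{1/2}/\log n$,
\[
 \sup_{\sigma^2\in\Theta_s^b(\alpha,Q),\ \tau^2\in\Theta_s^b(\beta,\bar Q)}\MISE(\hat\tau_N^2)\lesssim N^{-2\beta}+Nn^{-1}.
\]
For $N\asymp n^{1/(2\beta+1)}$ this bound is of order $n^{-2\beta/(2\beta+1)}$.
\end{thm}

The proof is in Appendix \ref{app.tau}.

\subsection{Estimation of $\sigma^2$}

Signal and noise have the same order at frequencies near $m=[\sqrt n]$. The estimator of $s_k=\int_0^1\sigma^2f_k^2$ in \cite{MS} is
\[
 \hat s_k=\sum_jp_jZ_j^2-\frac{7\pi^2}3\,\hat t_k,\qquad p_j=\sqrt n\,\mathbf 1\{m<j\le2m\},
\]
and that of $\sigma^2$ is $\hat\sigma_N^2(x)=\hat s_0+2\sum_{k=1}^N(\hat s_k-\hat s_0)\cos(k\pi x)$.

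\begin{thm}[$\MISE$ of $\hat\sigma_N^2$]\label{thm.sigma}
Let $\alpha>0$ in model \eqref{m1}, or $\alpha\ge1$ in model \eqref{m2}. For $1\le N\le n^{1/4}$,
\[
 \sup_{\sigma^2\in\Theta_s^b(\alpha,Q),\ \tau^2\le u}\MISE(\hat\sigma_N^2)\lesssim N^{-2\alpha}+Nn^{-1/2}.
\]
If moreover $\alpha\ge1/2$, one may take $N\asymp n^{1/(4\alpha+2)}$, and the bound is then of order $n^{-\alpha/(2\alpha+1)}$.
\end{thm}

The proof is in Appendix \ref{app.sigma}.

\begin{rem}
In model \eqref{m1} the proof gives $\E(\hat s_k-s_k)^2\lesssim n^{-1/2}$ for $k\le n^{1/4}$ and all bounded measurable $\sigma$ and $\tau$. This covers the jump function in the simulations of \cite{MS}, which lies outside the theory given there. Its coefficients are $\theta_k=O(1/k)$, so the first line of \eqref{mise} yields $\MISE(\hat\sigma_N^2)=O(n^{-1/4})$ for $N=[n^{1/4}]$.
\end{rem}

\section{Minimax}\label{sec.minimax}

In this section the $\epsilon_i$ are standard normal and $\tau>0$ is a fixed number, on which constants may depend. This is the setting of \cite{MSlow}, and therefore of the proof of Theorem 3 in \cite{MS}.

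\begin{thm}\label{thm.low}
Let $\alpha\ge1/2$. In both models,
\[
 \liminf_{n\to\infty}\ \inf_{\hat\sigma^2}\ \sup_{\sigma^2\in\Theta_s^b(\alpha,Q)}n^{\alpha/(2\alpha+1)}\,\E\|\hat\sigma^2-\sigma^2\|_2^2>0 .
\]
\end{thm}

Write $P_\sigma$ for the law of the data and $d_K$ for the Kullback--Leibler divergence. The idea is to hide the slow part of a perturbation of the signal in the Brownian motion, and the fast part in the noise.

\begin{lem}\label{lem.kl}
Let $\sigma\in C^1[0,1]$ and let $\sigma_0>0$ be constant. In both models,
\[
 d_K(P_\sigma,P_{\sigma_0})\le\frac{\sqrt n}2\big(\sigma_0^{-2}+\tau^{-2}\big)\|\sigma-\sigma_0\|_2^2+\sigma_0^{-2}\|\sigma'\|_2^2 .
\]
\end{lem}

\begin{proof}
Put $g=\sigma-\sigma_0$ and $V_t=\int_0^te^{-\sqrt n(t-s)}g(s)\,dW_s$, so that $\int_0^tg\,dW=V_t+\sqrt n\int_0^tV_s\,ds$. Since $\E V_t^2=\int_0^te^{-2\sqrt n(t-s)}g^2(s)\,ds$,
\begin{equation}\label{ou}
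 \int_0^1\E V_t^2\,dt\le\frac{\|g\|_2^2}{2\sqrt n},\qquad
 \sum_{i=1}^n\E V_{x_i}^2\le\frac{\|g\|_2^2}{1-e^{-2/\sqrt n}}\le\sqrt n\,\|g\|_2^2 .
\end{equation}
Let $\gamma=0$ in model \eqref{m1} and $\gamma=\sigma'W$ in model \eqref{m2}. Set $h=(\sqrt nV+\gamma)/\sigma_0$ and $v_i=V_{x_i}/\tau$. In view of \eqref{parts}, the data generated by $\sigma$ are
\[
 Y_i=\sigma_0\Big(W_{x_i}+\int_0^{x_i}h_t\,dt\Big)+\tau(\epsilon_i+v_i).
\]
Change the underlying measure $\mathbb P$ to $\tilde{\mathbb P}$, where
\[
 \frac{d\tilde{\mathbb P}}{d\mathbb P}=\exp\Big(-\int_0^1h\,dW-\frac12\|h\|_2^2\Big)\exp\Big(-v^t\epsilon-\frac12|v|^2\Big).
\]
The first factor has mean one if $[0,1]$ can be split into finitely many intervals $I$ with $\E\exp(\frac12\int_Ih^2)<\infty$ (Novikov's condition, in the form of \cite[Corollary 3.5.14]{KS}). By Jensen's inequality this expectation is at most $\sup_t\E\exp(|I|h_t^2/2)$. That is finite for short $I$, because $h_t$ is centered Gaussian with bounded variance.

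Given $W$, the second factor has mean one and makes $\epsilon+v$ standard normal. Thus, under $\tilde{\mathbb P}$, the vector $\epsilon+v$ is standard normal and independent of $W$, while $W+\int_0^\cdot h_t\,dt$ is a Brownian motion by Girsanov's theorem. Hence $Y$ has law $P_\sigma$ under $\mathbb P$ and law $P_{\sigma_0}$ under $\tilde{\mathbb P}$. Passing to image measures does not increase $d_K$, so
\[
 d_K(P_\sigma,P_{\sigma_0})\le d_K(\mathbb P,\tilde{\mathbb P})=\tfrac12\E\|h\|_2^2+\tfrac12\E|v|^2 .
\]
Now insert $\frac12h^2\le\sigma_0^{-2}(nV^2+\gamma^2)$, \eqref{ou} and $\E\|\gamma\|_2^2\le\|\sigma'\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.low}]
We use two standard facts \cite[Lemma 2.9 and Theorem 2.5]{T}.
\begin{itemize}
\item[(i)] For $N\ge8$ there is a set $\Omega\subset\{0,1\}^N$, consisting of $0$ and $M\ge2^{N/8}$ further points, whose mutual Hamming distances are at least $N/8$.
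\item[(ii)] Let $M\ge2$. If $M+1$ parameters have mutual distances at least $2\delta$, and their laws satisfy $d_K(P_i,P_0)\le(\ln M)/10$ for $i=1,\dots,M$, then the maximal mean squared error of every estimator is at least $c_0\delta^2$. Here $c_0>0$ is an absolute constant.
\end{itemize}
Let $n$ be large, $N=[n^{1/(4\alpha+2)}]$ and $0<c\le\min(\sqrt Q,(u-l)/4)$. For $\omega\in\Omega$ put
\[
 \sigma_\omega^2(x)=\frac{l+u}2+2cN^{-\alpha-1/2}\sum_{k=1}^N\omega_k\cos(k\pi x).
\]
Since $\alpha\ge1/2$, these functions take values in $[l,u]$, and so they lie in $\Theta_s^b(\alpha,Q)$. Their mutual $L^2$-distances are at least $cN^{-\alpha}/2$. As $\sigma_\omega^2\ge l$, we have $\|\sigma_\omega-\sigma_0\|_2^2\lesssim c^2N^{-2\alpha}$ and $\|\sigma_\omega'\|_2^2\lesssim c^2N^{2-2\alpha}\le c^2N$. Lemma \ref{lem.kl} gives
\[
 d_K(P_{\sigma_\omega},P_{\sigma_0})\lesssim c^2\big(\sqrt n\,N^{-2\alpha}+N\big)\lesssim c^2N\lesssim c^2\ln M .
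\]
For a small $c$ independent of $n$, fact (ii) applies with $\delta=cN^{-\alpha}/4$.
\end{proof}

\begin{appendices}

\section{Convergence Rate of $\hat\sigma^2$}\label{app.sigma}

\subsection{Preliminary Results and Notation}

For a random variable $X$ we write $\|X\|=(\E X^2)^{1/2}$. The following inequality bounds bias and variance together.

\begin{lem}\label{lem.key}
Let $a_1,\dots,a_{n-1},b_1,\dots,b_n$ be independent and centered, with $\|a_i^2\|\le A$ and $\|b_i^2\|\le B$. Put $G=D(a+\Delta b)$, $\bar a=n^{-1}\sum_i\E a_i^2$ and $\bar b=n^{-1}\sum_i\E b_i^2$. For every $w\in\mathbb R^{n-1}$,
\[
 \Big\|\sum_jw_j\big(G_j^2-\bar a-\lambda_j\bar b\big)\Big\|^2\le6S,\qquad S:=\sum_jw_j^2(A+B\lambda_j)^2 .
\]
\end{lem}

\begin{proof}
By continuity we may assume $A,B>0$.

{\em Variance.} Write $G=U\xi$, with the block matrix $U=(\sqrt A\,D,\ \sqrt B\,D\Delta)$ and the stacked vector $\xi=(a/\sqrt A,\ b/\sqrt B)$. Then $\E\xi_i^4\le1$, and $UU^t=\diag(A+B\lambda_j)$ by \eqref{sbp}. For $M=U^t\diag(w)U$ we have $\sum_jw_jG_j^2=\xi^tM\xi$ and
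\[
 \Var(\xi^tM\xi)=\sum_iM_{ii}^2\Var(\xi_i^2)+2\sum_{i\ne i'}M_{ii'}^2\,\E\xi_i^2\,\E\xi_{i'}^2\le2\Tr(M^2)=2S .
\]

{\em Mean.} By \eqref{sbp} and the double angle formulas, $\E G_j^2=(\bar a-c_j)+\lambda_j(\bar b+c_j')$, where
\[
 c_j=\frac1n\sum_{i=1}^{n-1}\E a_i^2\,\cos\frac{2\pi ij}n,\qquad
 c_j'=\frac1n\sum_{i=1}^n\E b_i^2\,\cos\frac{2\pi(i-\frac12)j}n .
\]
For $v\in\mathbb R^n$, Parseval's identity shows that $\hat v_j=n^{-1}\sum_iv_ie^{2\pi\iota ij/n}$ satisfies $\sum_j|\hat v_j|^2\le n^{-1}|v|^2$. With $v_i=\E b_i^2$ we have $|c_j'|\le|\hat v_j|$, so $|c'|\le B$. In the same way $|c|\le A$. By the Cauchy--Schwarz inequality, $|\sum_jw_j(\lambda_jc_j'-c_j)|\le2\sqrt S$.

The second moment is therefore at most $2S+4S$.
\end{proof}

For a random vector $y$ in $\mathbb R^{n-1}$ define
\[
 \|y\|_w=\Big\|\sum_j|w_j|(Dy)_j^2\Big\|^{1/2}.
\]
This is the $L^4$-norm of a Euclidean seminorm of $y$, so it satisfies the triangle inequality. Since $\bar a\le A$, $\bar b\le B$ and $1+\sqrt6<4$, Lemma \ref{lem.key} with the weights $|w_j|$ gives
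\begin{equation}\label{size}
 \|a+\Delta b\|_w^2\le4\sum_j|w_j|(A+B\lambda_j).
\end{equation}

\subsection{Proofs for Estimation of $\sigma^2$}

Fix $k$ and assume for now only that $\sigma^2,\tau^2\le u$. The product rule for differences gives
\begin{equation}\label{dec}
 \Delta Y^k=a+\Delta b+r+r',
\end{equation}
where $b_i=f_k(x_i)\tau(x_i)\epsilon_i$, $r_i=-(\Delta_if_k)\,\tau(x_{i+1})\epsilon_{i+1}$, and
\begin{align*}
 a_i&=f_k(x_i)\int_{x_i}^{x_{i+1}}\sigma\,dW, & r_i'&=0 &&\text{in model \eqref{m1}},\\
 a_i&=f_k(x_i)\sigma(x_i)\Delta_iW, & r_i'&=f_k(x_i)(\Delta_i\sigma)W_{x_{i+1}} &&\text{in model \eqref{m2}}.
\end{align*}
The vectors $a,b$ satisfy the assumptions of Lemma \ref{lem.key} with $A\lesssim1/n$ and $B\lesssim1$. From now on $\bar a$ and $\bar b$ refer to them. Put $d_n=0$ in model \eqref{m1} and $d_n=\sum_{i=1}^{n-1}(\Delta_i\sigma)^2$ in model \eqref{m2}.

\begin{lem}\label{lem.filter}
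Let $\mu_j=|w_j|(n^{-1}+\lambda_j)$ and suppose that $\sum_j\mu_j\lesssim1$. Then
\[
 \Big\|\sum_jw_j\big(Z_j^2-\bar a-\lambda_j\bar b\big)\Big\|\lesssim\rho+\rho^2,\qquad
 \rho^2:=\max_j\mu_j+\frac{k^2}{n^2}\sum_j|w_j|+d_n\max_j|w_j| .
\]
\end{lem}

\begin{proof}
By \eqref{dec}, $Z=G+R$ with $R=D(r+r')$. With $G$ in place of $Z$ the claim follows from Lemma \ref{lem.key}, because $S\lesssim\sum_j\mu_j^2\lesssim\rho^2$. Next,
\[
 \|a+\Delta b\|_w^2\lesssim1,\qquad \|r\|_w^2\lesssim\frac{k^2}{n^2}\sum_j|w_j|,\qquad \|r'\|_w^2\lesssim d_n\max_j|w_j| .
\]
The first bound is \eqref{size}. The second is \eqref{size} for the pair $(r,0)$, since the $r_i$ are independent and $|\Delta_if_k|\lesssim k/n$. The third holds because $D$ is orthogonal and $\sum_i\|(r_i')^2\|\lesssim d_n$. Hence $\|r+r'\|_w\lesssim\rho$. As $Z_j^2-G_j^2=2G_jR_j+R_j^2$, the Cauchy--Schwarz inequality gives
\[
 \Big\|\sum_jw_j(Z_j^2-G_j^2)\Big\|\le2\|a+\Delta b\|_w\|r+r'\|_w+\|r+r'\|_w^2\lesssim\rho+\rho^2 .\qedhere
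\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sigma}]
Let $k\le n^{1/4}$. We have $\hat s_k=\sum_jw_jZ_j^2$ with $w=p-\frac{7\pi^2}3q$. From $\lambda_j\ge4j^2/n^2$ and the definition of $q$,
\begin{equation}\label{q}
 q_j\lesssim\frac{\log^2n}n,\qquad q_j(n^{-1}+\lambda_j)\lesssim\frac1n,\qquad\sum_jq_j\lambda_j=1+O(n^{-1}).
\end{equation}
For the $m$ indices with $p_j\ne0$ we have $\lambda_j=\pi^2j^2/n^2+O(n^{-2})$, and so $p_j(n^{-1}+\lambda_j)\lesssim n^{-1/2}$. Together with $\sum_{m<j\le2m}j^2=\frac73n^{3/2}+O(n)$, this yields
\begin{gather}
 \sum_j\mu_j\lesssim1,\qquad\max_j\mu_j\lesssim n^{-1/2},\label{w1}\\
 \frac1n\sum_jw_j=1+O(n^{-1/2}),\qquad\sum_jw_j\lambda_j=O(n^{-1/2}).\label{w2}
\end{gather}
In model \eqref{m2} we have $\alpha\ge1$, so $nd_n\le\|\sigma'\|_2^2\le\|(\sigma^2)'\|_2^2/(4l)\lesssim1$. Since $|w_j|\le n\mu_j$, \eqref{w1} gives $\rho^2\lesssim n^{-1/2}+k^2/n\lesssim n^{-1/2}$ in both models. The numbers $n\bar a$ and $\bar b$ are bounded, so Lemma \ref{lem.filter} and \eqref{w2} show that
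\[
 \|\hat s_k-n\bar a\|\lesssim n^{-1/4}.
\]
Finally, $n\bar a=s_k+O((k+1)/n)$. In model \eqref{m1} this holds because $n\bar a=\sum_{i=1}^{n-1}f_k^2(x_i)\int_{x_i}^{x_{i+1}}\sigma^2$ and $f_k^2$ has Lipschitz constant $k\pi$. In model \eqref{m2} it is \eqref{riemann} for $g=\sigma^2$, up to one term of order $1/n$. Thus $\E(\hat s_k-s_k)^2\lesssim n^{-1/2}$, and \eqref{mise} completes the proof.
\end{proof}

\section{Convergence Rate of $\hat\tau^2$}\label{app.tau}

\begin{proof}[Proof of Theorem \ref{thm.tau}]
We first show that $d_n\log^2n\lesssim1$. Only model \eqref{m2} needs an argument, and since the classes are nested we may assume $1/2<\alpha\le1$. Extend $\sigma^2$ to the real line by $\sigma^2(x)=\sum_{\nu\in\mathbb Z}\theta_{|\nu|}e^{\iota\pi\nu x}$, and let $\mathcal C$ run over the residue classes modulo $2n$. Parseval's identity on $2n$ points, followed by the Cauchy--Schwarz inequality within each class, gives
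\begin{align*}
 \sum_{i=0}^{2n-1}\big(\Delta_i(\sigma^2)\big)^2
 &=2n\sum_{\mathcal C}\Big|\sum_{\nu\in\mathcal C}\theta_{|\nu|}\big(e^{\iota\pi\nu/n}-1\big)\Big|^2\\
 &\lesssim n\max_{\mathcal C}\sum_{\nu\in\mathcal C\setminus\{0\}}\frac{\min(\nu^2/n^2,1)}{|\nu|^{2\alpha}}\lesssim n^{1-2\alpha}.
\end{align*}
For the last step, a class has at most two members with $|\nu|\le n$, and each contributes at most $n^{-2\alpha}$. The other members contribute at most $2\sum_{i\ge0}((2i+1)n)^{-2\alpha}$ in total. Since $|\Delta_i\sigma|\le|\Delta_i(\sigma^2)|/(2\sqrt l)$, we get $d_n\lesssim n^{1-2\alpha}$, which suffices.

Now let $k\le n^{1/2}/\log n$ and apply Lemma \ref{lem.filter} with $w=q$. By \eqref{q}, $\sum_j\mu_j\lesssim1$ and
\[
 \rho^2\lesssim\frac1n+\frac{k^2\log^2n}{n^2}+\frac{d_n\log^2n}n\lesssim\frac1n,\qquad
 \sum_jq_j(\bar a+\lambda_j\bar b)=\bar b+O\Big(\frac{\log^2n}n\Big).
\]
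By \eqref{riemann} for $g=\tau^2$, we have $\bar b=t_k+O((k+1)/n)$. Hence $\E(\hat t_k-t_k)^2\lesssim1/n$, and the theorem follows from \eqref{mise}.
\end{proof}

\end{appendices}

\end{document}
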